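# Monotonicity in the Observation Time of Curve Estimators for Ergodic Diffusion Processes

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We ask whether kernel estimators for a stationary scalar diffusion, with a fixed bandwidth, improve when the process is observed longer. Under exponential losses they always do. Under absolute and uniform loss they need not, even if the coefficients are smooth. The deterioration is limited, however: for $u\ge t$ and $p\geq1$, the $L^p$-norm of the uniform error at time $u$ is at most $1+2t/u\le 3$ times its value at time $t$. This bound holds for time averages of every stationary reversible Markov process and for every norm. In that class the constant 3 is optimal, as is shown by Ornstein-Uhlenbeck processes of high dimension. For scalar diffusions and symmetric convex losses, the best constant lies between 2 and 3. We also prove a Lévy-type maximal inequality with absolute constants, by which the error at one time controls the errors at all later times. The bounds need no mixing rate or entropy condition, and they also hold for equidistant observations with a fixed time step.

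*2000 Mathematics Subject Classification:* 60J60, 62G05, 60E15.

*Keywords and Phrases:* Ergodic diffusions, empirical density, reversibility, monotonicity of risk, maximal inequalities.

## 1 Introduction

Let $X$ be a stationary ergodic solution of
$$dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t, \tag{1.1}$$
with invariant measure $\mu$ and invariant density $f$. Write $\mu_t g=t^{-1}\int_0^t g(X_s)\,ds$ for the empirical measure and $f_t$ for its density. The $m$-th derivative of $f$ can be estimated from a continuous record, or from observations with time step $\Delta$, by
$$\hat f^{(m)}_{t,h}(x)=\frac1{h^{m+1}t}\int_0^tK^{(m)}\Big(\frac{x-X_s}h\Big)ds,\qquad \tilde f^{(m)}_{n,h,\Delta}(x)=\frac1{h^{m+1}n}\sum_{i=0}^{n-1}K^{(m)}\Big(\frac{x-X_{i\Delta}}h\Big). \tag{1.2}$$
Van Zanten [16] proved that these estimators, and the drift estimator of Banon [3], converge uniformly on compact intervals. Necessary and sufficient conditions for Donsker theorems were later found in [15], and non-asymptotic bounds for the uniform error in [1].

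These results describe the error in the limit, or bound it by a decreasing function of $t$. They leave open whether the error itself decreases. Can the estimated curve get worse, on average, when we observe longer? If so, by how much?

For i.i.d. data the answer is classical. The empirical measure is a reverse martingale, so every convex risk decreases with the sample size, and Doob's inequality controls all later errors. For a diffusion this argument is not available. The spectral theorem shows that quadratic risks decrease. For monotone functions of stochastically monotone chains, related comparisons are known from queueing theory [4]. Neither fact applies to the uniform error of a kernel estimator. Stationarity alone gives nothing: for a uniform rotation of the circle, the empirical measure is exact after one turn and inexact after one and a half.

We show that reversibility is enough for a universal answer. If $e_t$ is the error of one of the estimators, with $h$ and $\Delta$ fixed, then
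$$E\|e_u\|\le\Big(1+\frac{2t}u\Big)E\|e_t\|$$
(see theorem 3.1). So the risk can at most triple. Among reversible diffusions of arbitrary dimension, it can come arbitrarily close to tripling (see theorem 3.2). It can also increase for the scalar kernel estimator (see theorem 3.3). In contrast, all exponential moments of the pointwise error of a kernel estimator are non-increasing (see theorem 3.4). This is a finite-time form of Karlin's reduction principle, which concerns long-time growth rates (see [2]).

Finally we compare the error at time $t$ with the largest later error (see theorem 3.5 and corollary 3.6). The closest earlier inequalities that we know are those of Longla, Peligrad and Peligrad [11]. They bound the maximal partial sum of a real function of a reversible chain in terms of moments of all intermediate sums. Our bound involves only the tail probability of the final sum. It needs no moments and holds in every separable Banach space. For i.i.d. vectors, a bound of this form is due to Montgomery-Smith [13].

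Several ideas in the proofs have precedents. Identity (4.1) is a Markov version of the three-copy argument of [5], and we iterate it as in Hyers' stability theorem [8]. The proof of theorem 3.4 uses a fractional version of Hoffman's inequality [7] between the entries of a matrix power and the powers of the row sums. The proof of theorem 3.5 combines forward and backward martingales, as in [12] and [11], with an overlap argument related to the concentration points of [13].

## 2 Model assumptions

We assume that (1.1) has a unique solution with values in an open interval, on which $b$ and $\sigma$ are continuous and $\sigma>0$. The scale function is unbounded at both ends and the speed measure is finite. The process is started in $\mu$ and extended to all real times. It is then reversible, and it has jointly continuous local times (see [9]). The kernel $K$ is a symmetric, compactly supported probability density. When the $m$-th derivative is estimated, $K$ and $f$ are $m$ times continuously differentiable.

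Theorems 3.1 and 3.5 use only the following structure. The time set $\mathbb T$ is $\mathbb R$ or $\mathbb Z$. The process $Y$ takes values in a Polish space. The process $S$ takes values in a separable Banach space $\mathbb B$, has continuous paths if $\mathbb T=\mathbb R$, and satisfies $S_0=0$. Let $\mathcal F_s^-$ and $\mathcal F^+_s$ be generated by the values of $Y$ and the increments of $S$ at times $\le s$ and $\ge s$, respectively.

> $R$: The process $Y$ and the increments of $S$ are jointly stationary. There are probability kernels $\nu_r$, $r\ge0$, with $\nu_0=\delta_0$, such that for all $s$ and $r$
> $$\mathcal L(S_{s+r}-S_s\mid\mathcal F_s^-)=\nu_r(Y_s,\cdot),\qquad \mathcal L(S_s-S_{s-r}\mid\mathcal F_s^+)=\nu_r(Y_s,\cdot).$$

We write $e_t=S_t/t$. By the Markov property and reversibility, $R$ holds in each of the following cases. In the first four, $I$ is a compact subinterval of the state space and $\mathbb B=C(I)$.

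* $e_t=f_t-f$ or $e_t=f_t/f-1$, with $Y=X$.
* $e_t=\hat f^{(m)}_{t,h}-f^{(m)}$, with $h$ fixed and $Y=X$.
* $e_n=\tilde f^{(m)}_{n,h,\Delta}-f^{(m)}$, with $h,\Delta$ fixed and $\mathbb T=\mathbb Z$. Here we take the unobserved midpoints $Y_k=X_{(k-1/2)\Delta}$.
* $e_t=\tfrac12\sigma^2\hat f^{(1)}_{t,h}+(\sigma\sigma'-b)\hat f_{t,h}$, with $h$ fixed and $\sigma\in C^1$. This is the error of Banon's drift estimator, weighted by $\hat f_{t,h}$.
* $e_t=(\mu_tg-\mu g)_{g\in\mathcal G}$, for a finite class $\mathcal G$ of bounded measurable functions of any stationary reversible Markov process with right-continuous paths in a Polish space. The norm is $\|\mu_t-\mu\|_{\mathcal G}=\max_{g\in\mathcal G}|\mu_tg-\mu g|$.

Condition $R$ also covers sums of i.i.d. vectors, and the sums of $\frac12(g(Y_{k-1})+g(Y_k))$ along any stationary reversible chain.

## 3 Main results

We begin with the comparison of two observation times.

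**Theorem 3.1.** *Suppose that $R$ holds, and let $\phi:\mathbb B\to[0,\infty]$ be convex, symmetric and lower semicontinuous. Then for all positive $t,u\in\mathbb T$*
$$E\,\phi\Big(\frac u{u+2t}\,e_u\Big)\le E\,\phi(e_t).$$
*In particular, for $p\ge1$,*
$$(E\|e_u\|^p)^{1/p}\le(1+2t/u)\,(E\|e_t\|^p)^{1/p}.$$

The proof is in section 4.1. The bound holds for each bandwidth, so it also holds for the risk minimized over deterministic bandwidths.

The factor $1+2t/u$ cannot be improved just to the right of any integer multiple of $t$. The case $k=1$ of the next theorem shows that 3 is the optimal constant for $u\ge t$ (see section 4.2).

**Theorem 3.2.** *Let $k\in\mathbb N$, $p\in[1,\infty)$ and $\varepsilon>0$. There exist a stationary Ornstein-Uhlenbeck process in some $\mathbb R^d$, a finite class $\mathcal G$ of bounded functions and times $t,u$ with $k<u/t<k+\varepsilon$, such that*
$$\big(E\|\mu_u-\mu\|_{\mathcal G}^p\big)^{1/p}>\Big(1+\frac2k-\varepsilon\Big)\big(E\|\mu_t-\mu\|_{\mathcal G}^p\big)^{1/p}.$$

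Monotonicity also fails in dimension one, even for a kernel estimator that has no bias at the point of interest (see section 4.3).

**Theorem 3.3.** *For each of the following statements there exist a diffusion on $\mathbb R$ as in section 2 with smooth coefficients, a smooth kernel $K$ and times $t<u$, such that $e_s=\hat f_{s,1}-f$ satisfies $Ee_s(0)=0$ and the statement holds.*

*(i) We have $E|e_u(0)|>E|e_t(0)|$, and $E\sup_I|e_u|>E\sup_I|e_t|$ for some interval $I=[-\delta,\delta]$.*

*(ii) For given $\lambda\in[1,2)$ and $M>0$, there is an $x>0$ with*
$$P(|e_u(0)|>\lambda x)>M\,P(|e_t(0)|>x),\qquad E\big(|e_u(0)|/\lambda-x\big)^+>E\big(|e_t(0)|-x\big)^+.$$

The increase in (i) is extremely small, and the kernel that we construct is not unimodal. Let $C$ be the smallest constant such that $E\phi(e_u/C)\le E\phi(e_t)$ for all scalar kernel estimators, all $u\ge t$ and all $\phi$ as in theorem 3.1. Theorem 3.1 and part (ii) give $2\le C\le3$. We have not determined $C$.

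For exponential losses no constant is needed (see section 4.4).

**Theorem 3.4.** *Let $X$ be a stationary reversible Markov process with right-continuous paths in a Polish space. Let $g$ be bounded and measurable, and let $\Delta>0$. Then the functions*
$$t\mapsto E\exp\Big(\frac1t\int_0^tg(X_s)\,ds\Big),\qquad n\mapsto E\exp\Big(\frac1n\sum_{i=0}^{n-1}g(X_{i\Delta})\Big)$$
*are non-increasing on $(0,\infty)$ and on $\mathbb N$, respectively.*

For the estimators (1.2) with $h$ and $\Delta$ fixed, it follows that $E\exp(\theta e_t(x))$ is non-increasing for every $\theta\in\mathbb R$ and every $x$. Hence the optimal Chernoff bound never deteriorates. The risk $E\int_I\cosh(\theta e_t(x))\,dx$, a smooth substitute for the uniform risk, is non-increasing as well.

We now turn to bounds that are uniform in time (see section 4.5).

**Theorem 3.5.** *Suppose that $R$ holds. Then for all positive $t\in\mathbb T$ and all $x>0$*
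$$P\Big(\sup_{0\le r\le s\le t}\|S_s-S_r\|>6x\Big)\le18\,P(\|S_t\|>x).$$

This gives, up to constants, the maximal inequalities that the reverse martingale property provides for i.i.d. data.

**Corollary 3.6.** *Suppose that $R$ holds. Then for all positive $t\in\mathbb T$, $x>0$, $k\in\mathbb N$ and $p>1$*
$$P\Big(\sup_{t\le u\le kt}\|e_u\|>12x\Big)\le18k\,P(\|e_t\|>x),\qquad P\Big(\sup_{u\ge t}\|e_u\|>x\Big)\le\frac{216}x\,E\|e_t\|,$$
$$E\sup_{u\ge t}\|e_u\|^p\le18\Big(\frac{12p}{p-1}\Big)^pE\|e_t\|^p.$$

*Proof.* Let $D_j$ be the diameter of the range of $S$ on $[(j-1)t,jt]$. For $u\ge t$ and $N=\lceil u/t\rceil$ we have $N\le2u/t$, so
$$\|e_u\|\le\frac2t\cdot\frac{D_1+\dots+D_N}N.$$
The first bound follows from theorem 3.5 and a union bound over $j\le k$. The sequence $(D_j)$ is stationary, and theorem 3.5 gives $ED_1^p\le18(6t)^pE\|e_t\|^p$ for $p\ge1$. The other two bounds now follow from the maximal and dominated ergodic theorems, whose constants are $1$ and $p/(p-1)$ (see [10]). □

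## 4 Proofs

### 4.1 Proof of theorem 3.1

We write $S_u$ as a series of random vectors that are all distributed as $S_t$.

Fix $r\in\mathbb T\cap[0,t)$. On an extension of the probability space, let $B$ have conditional law $\nu_{t-r}(Y_r,\cdot)$ given the whole process $(Y,S)$. Put
$$Z=S_r+B,\qquad Z'=S_{2r}-S_r+B.$$
By the first identity in $R$, the pair $(S_r,B)$ has the law of $(S_r,S_t-S_r)$. By the second, $(S_{2r}-S_r,B)$ has the law of $(S_{2r}-S_r,S_r-S_{2r-t})$. So $Z$ and $Z'$ are both distributed as $S_t$, and
$$2S_r=S_{2r}+Z-Z'. \tag{4.1}$$

Write $u=qt+r_0$ with $q$ an integer and $0\le r_0<t$. Define $\epsilon_k\in\{0,1\}$ and $r_{k+1}\in[0,t)$ by $2r_k=\epsilon_kt+r_{k+1}$. Then $\sum_{k\ge0}2^{-k-1}\epsilon_k=r_0/t$. Apply (4.1) to each $r_k$ and put $Z_k''=S_{r_{k+1}+t}-S_{r_{k+1}}$. This gives
$$S_{r_k}=\tfrac12S_{r_{k+1}}+\tfrac12(Z_k-Z_k'+\epsilon_kZ_k'').$$
The path of $S$ is bounded on $[0,t]$, so $2^{-k}S_{r_k}\to0$. Hence, almost surely,
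$$S_u=\sum_{j=1}^q\big(S_{r_0+jt}-S_{r_0+(j-1)t}\big)+\sum_{k\ge0}2^{-k-1}(Z_k-Z_k'+\epsilon_kZ_k'').$$

Every vector on the right is distributed as $S_t$. The absolute values of the coefficients add up to $q+2+r_0/t=(u+2t)/t$. So each partial sum, divided by $u+2t$, is a convex combination of $0$ and of vectors distributed as $\pm e_t$. Since $\phi$ is convex and symmetric, it is minimal at $0$, and the expectation of $\phi$ at such a combination is at most $E\phi(e_t)$. Lower semicontinuity and Fatou's lemma finish the proof. □

### 4.2 Proof of theorem 3.2

In high dimension, the distance between two points of the path reveals the time between them. We use this to build functions that respond to $k+1$ visits spaced slightly more than $t$ apart.

Let $dX_s=-X_s\,ds+\sqrt{2/d}\,dW_s$ in $\mathbb R^d$, so that $\mu=N(0,I_d/d)$. Put $\rho(s)=\sqrt{2(1-e^{-s})}$. Define $\Lambda(x,y)=\rho^{-1}(|x-y|)$, with the value $\infty$ if $|x-y|\ge\sqrt2$. Take
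$$t=0.1,\qquad 0<\delta<0.01,\qquad \eta=\delta^2,\qquad u=k(t+2\delta)+\delta.$$
By the law of large numbers in $C([0,u]^2)$, applied to the squared increments of the coordinates, the event
$$\Omega_d=\big\{\,\big|\Lambda(X_s,X_{s'})-|s-s'|\big|<\eta\ \text{ for all }s,s'\in[0,u]\,\big\}$$
has probability tending to 1 as $d\to\infty$.

Consider all sets $A=A_0\cup\dots\cup A_k$ such that each $A_i$ is a finite union of open balls with rational centres and radii, and
$$\Lambda<\delta\ \text{ on }A_i\times A_i,\qquad \Lambda>t+\eta\ \text{ on }A_i\times A_j\quad(i\neq j).$$
There are countably many such sets. For each of them put
$$V_A=\{x:\Lambda(x,y)<t+\eta\text{ for some }y\in A\},\qquad g_A=\frac{2t}\delta1_A-1_{V_A}.$$
The set $V_A$ contains $A$ and is covered by $k+1$ balls of radius $\rho(t+\eta)+\rho(\delta)<0.6$. Among balls of a given radius, the centred one has the largest $\mu$-measure. So $\sup_A|\mu g_A|\to0$ as $d\to\infty$.

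Suppose that $\Omega_d$ occurs, and consider the path on $[0,t]$. If it avoids $A$, then $-1\le\mu_tg_A\le0$. Otherwise it lies entirely in $V_A$, meets only one $A_i$, and spends at most time $\delta+\eta$ there. In both cases
$$|\mu_tg_A|\le1+2\delta.$$

Next consider the $k+1$ compact arcs traced during the intervals $i(t+2\delta)+[0,\delta-\eta]$, for $0\le i\le k$. On $\Omega_d$ we have $\Lambda<\delta$ on each arc and $\Lambda>t+\delta$ between different arcs. Covering the arcs by small rational balls gives a set $A$ in our family with
$$\mu_ug_A\ge2(k+1)(1-\delta)\frac tu-1.$$
The right-hand side tends to $1+2/k$ as $\delta\to0$.

The functions $g_A$ are bounded uniformly in $d$, so the complement of $\Omega_d$ is negligible in $L^p$. Choosing first $\delta$ small and then $d$ large gives the required inequality for the class of all $g_A$. By monotone convergence it also holds for a finite subclass. □

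### 4.3 Proof of theorem 3.3

We use a potential that the process is most likely to climb and descend at a fixed speed, and a kernel with two narrow bumps on each slope. A likely path of duration $t$ can cross a bump twice. A slightly longer one can make three crossings.

**The construction.** Fix $\theta\in(1,3)$ and a large $L$, both to be chosen below. Put
$$t=L^2,\qquad u=t+3L+2,\qquad c=\theta/L,$$
$$J_1=[t+3,\ t+3+L],\qquad J_2=[2t+5+L,\ 2t+5+2L],\qquad w^*=2t+6+2L.$$
On the set $1\le|x|<2$ we use the coordinate $w=-\log(2-|x|)$.

Let $U$ be smooth, even and strictly increasing on $[0,\infty)$, with $U(0)=0$ and $U(x)=x^2$ for $|x|\geq3$, and such that
$$U(x)=1-\tfrac12(2-|x|)^2\quad\text{for }0\le w\le w^*.$$
Let $U^\circ<U^*<1$ be its values at $w=w^*-1$ and at $w=w^*$.

Call $\{w\in J_1\cup J_2\}$ the bumps. Let $\kappa:\mathbb R\to[0,1]$ be smooth and even, with the following properties:

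* $\kappa=c$ for $|x|\le2-e^{-1}$, and $\kappa\le c$ for $1\le w\le2$;
* $\kappa=1$ where $w$ lies in some $J_i$ at distance at least 1 from its endpoints;
* $\kappa=0$ at all remaining points outside the bumps.

Put $K=\kappa/\int\kappa$.

Let $\xi$ be the stationary solution of $d\xi_s=-U'(\xi_s)\,ds+\sqrt{2\epsilon}\,dW_s$. Its invariant density is proportional to $e^{-U/\epsilon}$. Let $\Phi$ be an odd, increasing diffeomorphism of $\mathbb R$ that is the identity outside $[-1,1]$, and put $X=\Phi(\xi)$. Then $K(X_s)=K(\xi_s)$. The value $\Phi'(0)>0$ is free, and we choose it such that the invariant density of $X$ satisfies $f(0)=EK(X_0)$.

For a path $\gamma$ define $G_T(\gamma)=T^{-1}\int_0^T\kappa(\gamma_s)\,ds-c$. Write $G_T=G_T(\xi)$ and $\eta=-EG_T$, which does not depend on $T$. Then
$$e_T(0)=(G_T+\eta)\Big/\int\kappa. \tag{4.2}$$

By Schilder's theorem and the contraction principle (see [6]), the law of $\xi$ on $C[0,T]$ satisfies a large deviation principle as $\epsilon\to0$. The speed is $1/\epsilon$ and the rate function is
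$$\mathcal A_T(\gamma)=U(\gamma_0)+\frac14\int_0^T(\dot\gamma+U'(\gamma))^2ds.$$
Expanding the square shows that for every $r\in[0,T]$
$$\mathcal A_T(\gamma)=U(\gamma_r)+\frac14\int_0^r(\dot\gamma-U'(\gamma))^2ds+\frac14\int_r^T(\dot\gamma+U'(\gamma))^2ds. \tag{4.3}$$

**Lemma 4.1.** *Let $\tau_L$ be the positive solution of $\tau=2L+\sqrt{2\tau}$, so that $\tau_L\sim2L$. If $\gamma\in C[0,t]$ meets the bumps and $\mathcal A_t(\gamma)<U^*$, then $\int_0^t\kappa(\gamma_s)\,ds\le\tau_L$.*

*Proof.* By (4.3), the path stays in $\{U<U^*\}$. Let $\gamma_r$ lie in a bump. By symmetry we may assume that $\gamma_r>0$. Put $y=2-\gamma$ and $\zeta=\dot y-y$. As long as $y\le1$ we have $U'(\gamma)=y$. So (4.3) shows that the integral of $\zeta^2$, from $r$ until $y$ first reaches 1, is at most $4(1-U(\gamma_r))=2y_r^2$. By the Cauchy-Schwarz inequality,
$$y_{r+s}=e^s\Big(y_r+\int_0^se^{-v}\zeta_{r+v}\,dv\Big)\le2y_re^s.$$
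Since $y_r\le e^{-t-3}$, the level 1 is never reached. The same argument applies backwards in time. Hence $w_s\ge w_r-t-1$ for all $s\in[0,t]$.

It follows that $w\ge2$ throughout, and that $w$ meets only one of $J_1$ and $J_2$, say $J$. So it suffices to bound the time $\tau$ that $w$ spends in $J$.

Now let $r$ be a time at which $w$ is maximal. Then $y\ge y_r$ and $\dot\gamma=y\dot w$, so (4.3) gives
$$\int_0^r(1-\dot w)^2ds+\int_r^t(1+\dot w)^2ds\le2.$$
The integral of $1_J(w)\dot w$ over any time interval is at most $L$ in absolute value. Therefore
$$\tau\le2L+\int_0^r1_J(w)(1-\dot w)\,ds+\int_r^t1_J(w)(1+\dot w)\,ds\le2L+\sqrt{2\tau}.\qquad\square$$

Let $\gamma^\circ$ be the positive path for which $w$ rises at unit speed from the left end of $J_1$ to the right end of $J_2$, and then falls at unit speed for a time $L$. Its duration is $u$. By (4.3), applied at the turning time,
$$\mathcal A_u(\gamma^\circ)=U^\circ,\qquad G_u(\gamma^\circ)\ge\frac{3(L-2)}u-c=\frac{3-\theta+o(1)}L\quad(L\to\infty). \tag{4.4}$$

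We also note that $G_T=0$ unless $|\xi|$ reaches $2-e^{-1}$, where $U>0.9$. Since $|G_T|\le1$, for small $\epsilon$ and $T\in\{t,u\}$ we have
$$|\eta|\le P(G_T\ne0)\le e^{-0.9/\epsilon}. \tag{4.5}$$

**Proof of (i).** Take $\theta=5/2$, and $L$ so large that $\tau_L/t<c$ and $G_u(\gamma^\circ)>0$. The event $\{G_t>0\}$ is contained in the closed set of paths that meet the bumps and satisfy $G_t\ge0$. By lemma 4.1 we have $\mathcal A_t\ge U^*$ on this set. Together with (4.4), the large deviation bounds give, as $\epsilon\to0$,
$$EG_t^+\le e^{-(U^*+o(1))/\epsilon},\qquad EG_u^+\ge e^{-(U^\circ+o(1))/\epsilon}.$$
The difference $|G_T+\eta|-|G_T|-|\eta|$ vanishes if $G_T=0$, and is always at most $2|\eta|$ in absolute value. Moreover $E|G_T|=2EG_T^++\eta$. So by (4.5)
$$E|G_u+\eta|-E|G_t+\eta|=2EG_u^+-2EG_t^++O(e^{-1.8/\epsilon}).$$
This is positive for small $\epsilon$, because $U^\circ<U^*<1$. By (4.2) the first assertion follows. For this fixed $\epsilon$, the second follows by bounded convergence as $\delta\downarrow0$.

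**Proof of (ii).** Fix $\lambda'\in(\lambda,2)$ and choose $\theta>1$ with $(3-\theta)/\theta>\lambda'$. For large $L$ we have $\tau_L/t\le2c$, and by (4.4) there is an $x>c$ with $G_u(\gamma^\circ)>\lambda'x$.

A path that avoids the bumps satisfies $-c\le G_t\le0$. With lemma 4.1, this shows that $|G_t|\le c$ on $\{\mathcal A_t<U^*\}$. Since $\eta\to0$, we obtain
$$P(|G_t+\eta|>x)\le e^{-(U^*+o(1))/\epsilon},\qquad P(|G_u+\eta|>\lambda'x)\ge e^{-(U^\circ+o(1))/\epsilon}.$$
The ratio of the second probability to the first tends to infinity. Furthermore,
$$E(|G_t+\eta|-x)^+\le2P(|G_t+\eta|>x),$$
$$E(|G_u+\eta|/\lambda-x)^+\ge(\lambda'/\lambda-1)\,x\,P(|G_u+\eta|>\lambda'x).$$
By (4.2), both assertions hold for small $\epsilon$, with $x/\int\kappa$ in place of $x$. □

### 4.4 Proof of theorem 3.4

We work in $L^2(\mu)$ and identify a bounded function with the corresponding multiplication operator. Inequalities between operators are meant in the sense of quadratic forms. We use two standard facts.

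The first is the Löwner-Heinz inequality: if $0\le A\le B$ and $0\le\alpha\le1$, then $A^\alpha\le B^\alpha$ (see [14]).

The second is Schur's test. Suppose that $\langle\varphi,N\psi\rangle=\iint\varphi(x)\psi(y)\,N(dx,dy)$ for a symmetric non-negative measure $N$. Suppose also that $a$ and $Na$ are bounded and that $\inf a>0$. Then
$$N\le Na/a. \tag{4.6}$$
Indeed, it suffices to integrate the inequality $2\varphi(x)\varphi(y)\le\varphi(x)^2a(y)/a(x)+\varphi(y)^2a(x)/a(y)$.

**Continuous observations.** Let
$$T_s\varphi(x)=E_x\Big[\varphi(X_s)\exp\int_0^sg(X_r)\,dr\Big].$$
This is a strongly continuous semigroup of self-adjoint, positive semidefinite operators with non-negative kernels. Put $v=T_{t/2}1$. By (4.6) we have $T_{t/2}\le v$.

Let $t\le u\le3t/2$ and $\alpha=2(u-t)/t\in[0,1]$. Then $T_{u-t}=T_{t/2}^\alpha\le v^\alpha$, so
$$E\exp\int_0^ug(X_s)\,ds=\langle v,T_{u-t}v\rangle\le\int(v^2)^{u/t}\,d\mu.$$
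By reversibility, $v^2(X_{t/2})$ is the conditional expectation of $\exp\int_0^tg(X_s)\,ds$ given $X_{t/2}$. By Jensen's inequality, the right-hand side is therefore at most $E\exp\big(\frac ut\int_0^tg(X_s)\,ds\big)$. Replacing $g$ by $g/u$ proves the claim for $t\le u\le3t/2$. Iteration gives it for all $u\geq t$.

**Discrete observations.** Let $(P_s)$ be the transition semigroup. Put $w=e^{g/(n+1)}$ and $Z_j(w)=E\prod_{i<j}w(X_{i\Delta})$. We have to show that $Z_{n+1}(w)\le Z_n(w^{1+1/n})$. Define
$$N=P_{\Delta/2}\,w\,P_{\Delta/2},\quad v=N^k1\qquad\text{if }n=2k,$$
$$N=w^{1/2}P_\Delta w^{1/2},\quad v=N^kw^{1/2}\qquad\text{if }n=2k+1.$$
In both cases $N\ge0$ and $Z_{n+1}(w)=\langle v,Nv\rangle$. Moreover, $v^2$ is the conditional expectation of $\prod_{i<n}w(X_{i\Delta})$ given the state at the central time $(n-1)\Delta/2$. By Jensen's inequality it thus suffices to prove that $N\le v^{2/n}$.

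If $n=2k$, then (4.6) gives $N^k\le v$, and hence $N\le v^{1/k}$.

If $n=2k+1$, then $N\le w$ because $P_\Delta\le1$. This settles the case $k=0$. For $k\ge1$, (4.6) gives $N^k\le v/w^{1/2}$, so that $N\le a:=(v^2/w)^{1/(2k)}$. The analytic function
$$z\mapsto N^{1/2}w^{-z/2}a^{-(1-z)/2}$$
is bounded on the strip $0\le\operatorname{Re}z\le1$ and has norm at most 1 on its boundary. The three lines theorem at $z=1/n$ yields $N\le w^{1/n}a^{2k/n}=v^{2/n}$. □

### 4.5 Proof of theorem 3.5

It suffices to treat $\mathbb T=\mathbb Z$ and $t=n$. If $\mathbb T=\mathbb R$, we apply that case on the grids $2^{-k}t\mathbb Z$ and use the continuity of $S$. Put $\varepsilon=P(\|S_n\|>x)$.

For $a\in\mathbb Z$, consider the window $[a,a+n]$ and the event $A=\{\|S_{a+n}-S_a\|>x\}$. By $R$, for $a\le i\le a+n$,
$$P(A\mid\mathcal F_i^-)=\nu_{a+n-i}\big(Y_i,\{z:\|S_i-S_a+z\|>x\}\big),$$
$$P(A\mid\mathcal F_i^+)=\nu_{i-a}\big(Y_i,\{z:\|S_{a+n}-S_i+z\|>x\}\big).$$
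Call the window *good* if all the right-hand sides are smaller than $1/2$.

By Doob's inequality, each of the two martingales reaches $1/2$ with probability at most $2\varepsilon$. Both do so on $A$. Hence a window fails to be good with probability at most $3\varepsilon$, and a good window satisfies $\|S_{a+n}-S_a\|\le x$.

**Lemma 4.2.** *Let $0\le j\le n$. If the window that starts at $i-j$ and the window that ends at $i+j$ are good, then*
$$\|S_{i-j}+S_{i+j}-2S_i\|\le2x.$$

*Proof.* Use the forward martingale of the first window and the backward martingale of the second, both at time $i$. They show that the single probability measure $\nu_{n-j}(Y_i,\cdot)$ gives mass greater than $1/2$ to each of the sets
$$\{z:\|S_i-S_{i-j}+z\|\le x\},\qquad\{z:\|S_{i+j}-S_i+z\|\le x\}.$$
So these sets have a common point, and the triangle inequality gives the claim. □

Call $c\in\{1,\dots,n\}$ good if both $[c-n,c]$ and $[c,c+n]$ are good. Call an integer *admissible* if it is congruent modulo $n$ to a good $c$. For an admissible $\ell$, the window that starts at $\ell$ is good if $-n<\ell\le n$, and the window that ends at $\ell$ is good if $0<\ell\le2n$.

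The number $Q$ of values $c$ that are not good has expectation at most $6n\varepsilon$. So $P(Q\ge n/3)\le18\varepsilon$. We finish by showing that, on the event $\{Q<n/3\}$,
$$D:=\max_{0\le i,i'\le n}\|S_{i'}-S_i\|\le6x.$$

Let $i$ and $i'$ attain the maximum. As $a$ runs through $\{0,\dots,n-1\}$, each of
$$a,\qquad\ell=2i-a,\qquad\ell'=2i'-a$$
runs through all residues modulo $n$. Since $3Q<n$, we can choose $a$ such that all three are admissible. They lie in $(-n,2n]$.

If $a\ne i$, then $\min(a,\ell)\in(-n,n]$ and $\max(a,\ell)\in(0,2n]$. So lemma 4.2, with $j=|i-a|$, gives
$$\|S_a+S_\ell-2S_i\|\le2x.$$
For $a=i$ this inequality is trivial. The same holds for $\ell'$ and $i'$. Subtracting, we find
$$2D\le\|S_{\ell'}-S_\ell\|+4x.$$

If $\ell$ lies outside $[0,n]$, a shift by $n$ moves it into $[0,n]$. This shift crosses a good window, so it changes $S_\ell$ by at most $x$. The same is true for $\ell'$. Hence $\|S_{\ell'}-S_\ell\|\le D+2x$, and we conclude that $D\le6x$. □
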